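# Online cake cutting with connected pieces: a cube root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online cake cutting in which each of $n$ arriving agents must be given a single interval. No deterministic online procedure is proportional. We show that a randomized procedure can be almost proportional, and we find the optimal rate. We assume that $n$ is known, that valuations are fixed in advance and have densities at most a known bound $D\ge 2$, and that cake may be discarded. Our procedure serves every agent on arrival. For any arrival order, with probability at least $1-1/n$, every agent receives an interval worth at least $(1-O((D\ln n/n)^{1/3}))/n$. We prove a matching lower bound on the loss, which holds even if a small constant times $n^{2/3}$ agents may wait together. Asymptotic proportionality is therefore possible when $D=o(n/\ln n)$. When $D=\omega(n/\ln n)$, no constant fraction of a proportional share can be guaranteed to everyone, even with constant probability.

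## 1 Introduction

> *You schedule a telescope. A long line of astronomers will call you, one after another. Each needs one unbroken observing run and wants it confirmed before hanging up. You do not know which nights the later callers will want. How much can you promise to all of them?*

If all $n$ agents were present together, the moving knife procedure of Dubins and Spanier [1961] would give each an interval worth at least $1/n$. Walsh [2011] asked what remains of this guarantee when some agents leave before others arrive. He proved that no deterministic online procedure is proportional. His procedures therefore promise only a fair share of whatever is left when an agent arrives. That may be worthless, and he observed that the egalitarian competitive ratios of his cut-and-choose and moving knife procedures are unbounded.

We return to the original goal, a fair share of the *whole* cake for every agent. For bounded densities, one could approximate this by cutting the cake into tiny crumbs and dealing them out at random. But crumbs are of no use to an astronomer or an exhibitor. With connected pieces there is a real conflict. If the remaining cake lies in a few long stretches, it may miss the parts that later agents like. If it lies in many short stretches, each ends in a scrap too small to give to anyone.

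We resolve this conflict up to constant factors. Suppose that the valuations are fixed in advance, have densities at most $D$, and that cake may be discarded. Roughly speaking, keeping $M$ stretches costs a fraction $M/n$ in scraps. It also costs $\sqrt{D\ln(1/\delta)/M}$ in sampling error, where $\delta$ is the allowed probability of failure. These costs balance at
$$\rho=\left(\frac{D\ln(1/\delta)}{n}\right)^{1/3}.$$
We show that a loss of this order is unavoidable. We also give a procedure that achieves it whenever $\delta\le 1/n$ or $D\le n/(\ln n)^{3/2}$.

The procedure uses many moving knives. The difficulty is that the valuations of earlier agents determine where the knives stop, and could steer them away from everything a later agent likes. We show how to keep the distribution of each knife's position exactly independent of the valuations, while discarding very little cake.

## 2 Online cake cutting with connected pieces

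The cake is $[0,1]$, and $|S|$ is the length of $S$. We ignore endpoints of intervals.

**Definition 1 (Valuation).** A valuation is *$D$-bounded* iff $v(S)=\int_S f$ for a measurable density $f:[0,1]\to[0,D]$ with $v([0,1])=1$. An *instance* is a sequence $v_1,\dots,v_n$ of $D$-bounded valuations, listed in order of arrival.

Densities may vanish on most of the cake and may oscillate arbitrarily fast. The instance is chosen with knowledge of the procedure, but not of its random choices. By a change of variable, length could be replaced by any known non-atomic probability measure.

**Definition 2 (Procedure).** A procedure with *room $k$* knows $n$ and $D$, and learns $v_t$ when agent $t$ arrives. At most $k$ agents may be present at once. Each agent departs with one interval, possibly empty, that is disjoint from those already given out. Unallocated cake is discarded.

Room 1 means that agents are served on arrival. Walsh's online cut-and-choose procedure uses room 2, and his online moving knife procedure uses room $k$. Discarded cake corresponds to the dummy agent that he permits.

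**Definition 3 (Loss).** A procedure is *$(\varepsilon,\delta)$-proportional* iff, on every instance, with probability at least $1-\delta$ all agents value their own intervals at $(1-\varepsilon)/n$ or more. The *optimal loss* $\varepsilon^*=\varepsilon^*(n,D,\delta,k)$ is the infimum of the $\varepsilon$ for which such a procedure with room $k$ exists.

Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that for all $n\ge n_0$, $D\ge2$, $0<\delta\le 1/10$ and $1\le k\le cn^{2/3}$,*
$$c\min(1,\rho)\ \le\ \varepsilon^*\ \le\ C\left(\rho+\frac{D\ln n}{n}\right).$$
*In particular, $\varepsilon^*=\Theta(\min(1,\rho))$ whenever $\delta\le 1/n$ or $D\le n/(\ln n)^{3/2}$.*

We prove the upper bound in Section 4 and the lower bound in Section 6.

## 3 Limits on fairness

We first show that both randomization and a bound on the densities are needed. Walsh's impossibility argument has the following quantitative form.

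**Proposition 1.** *If a deterministic procedure with room $k<n$ guarantees value $\alpha/n$ to every agent on every instance, then $\alpha<n/(D(n-k))$.*

**Proof:** Let the first $n-1$ agents be uniform. At least $n-k$ of them depart before the last agent arrives, taking a set of length at least $(n-k)\alpha/n$. If this is at least $1/D$, the valuation that is uniform on that set is $D$-bounded. A last agent with this valuation receives no value. □

Thus, for $D=2$ and $k=o(n)$, deterministic procedures lose at least about half of the proportional share. Randomized procedures break down only when $D$ is almost linear in $n$.

**Proposition 2.** *Fix $0<\alpha\le1$. Suppose $k\le n/4$ and $D=\omega(n/\ln n)$. For every procedure with room $k$, there is an instance on which the probability that all agents receive value at least $\alpha/n$ is $o(1)$.*

**Proof:** Divide the cake into $m=\lceil 2n/\alpha\rceil$ equal cells, and put $s=\lceil m/D\rceil=o(\ln n)$. The first $\lfloor n/2\rfloor$ agents are uniform. Each later agent is uniform on an independent, uniformly random set of $s$ cells. These valuations are $D$-bounded.

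At least $n/4$ agents depart before the first later agent arrives. Unless the procedure has already failed, each of their intervals contains a whole cell. Condition on these intervals. For large $n$, each later agent independently finds all of their cells gone with probability at least
$$\left(\frac{n/4-s}{m}\right)^s\ge(\alpha/24)^s=n^{-o(1)}.$$
The probability that this happens to none of them is $o(1)$. By averaging, the same bound on success holds for some fixed instance. □

## 4 Online many knives

Given $n$, $D$ and $0<\delta<1$, set
$$L=\ln\frac5\delta,\qquad M=\left\lceil (n^2DL)^{1/3}+45D(L+\ln n)\right\rceil,\qquad K=400M,$$
$$\kappa=\frac{1000M}{n},\qquad \sigma=\frac{1-2\kappa}{n},\qquad r_t=1-\kappa-t\sigma .$$
We assume that $\kappa\le1/4$. Then $1/(2n)\le\sigma\le1/n$, and $r_t\ge r_n=\kappa$ for $0\le t\le n$. The aim is to give every agent an interval worth exactly $\sigma$.

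### 4.1 The procedure

**Preparation.** Divide the cake into $M$ blocks of equal length, and give each block a coordinate $x\in[0,1]$. Put $w=\kappa/(1-\kappa)$. Independently in each block, draw $U$ uniformly from $[0,1+w]$ and set aside the interval $[U-w,U]\cap[0,1]$. These $M$ intervals form the *reserve* $R_0$.

In each block, two knives start at the ends of the reserve interval and move away from it. We measure each knife's position in its direction of travel, using $x$ for the right-moving knife and $1-x$ for the left-moving knife. Their initial positions are thus $\min(U,1)$ and $\min(1+w-U,1)$. A knife at position $X$ controls the cake $[X,1]$ ahead of it. We number the knives $1,\dots,2M$ and write $X_j^t$ for the position of knife $j$ after $t$ agents.

When agent $t$ arrives, we perform four steps.

**1. Offer.** Let $g_j\le D/M$ be the density of $v_t$ in the coordinate of knife $j$, and let $V_j(x)=\int_0^xg_j$. A position $x$ is *feasible* iff $V_j(1)-V_j(x)\ge\sigma$. For feasible $x$, let $T_j(x)$ be the least $y$ with $V_j(y)-V_j(x)=\sigma$. A knife at $x$ offers the slice $[x,T_j(x)]$ with weight
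$$q_j(x)=\frac{x\,g_j(x)}{r_{t-1}}.$$
At infeasible positions, $q_j(x)=0$. We abbreviate $q_j=q_j(X_j^{t-1})$ and put $Q_t=\sum_jq_j$. Since $M^3\ge n^2D$,
$$q_j(x)\le\beta_t:=\frac{D}{Mr_{t-1}}\le\frac D{M\kappa}\le10^{-6}\kappa. \tag{1}$$

**2. Select.** Let $J$ be the longest initial segment of the knives with total weight at most 1. Hold one lottery that selects knife $j\in J$ with probability $q_j$, and selects no knife with the remaining probability. Select each knife $j\notin J$ independently with probability $q_j$. Every selected knife advances to the end of its offered slice.

**3. Serve.** If some knife is selected, the agent takes the slice of the first such knife. The other selected slices are discarded.

If no knife is selected, the agent *misses* and turns to the reserve. The agent's *list* consists of the first $K$ intervals of value $\sigma$ obtained by marking the original reserve intervals, one at a time, from left to right. The list is empty if there are fewer than $K$ such intervals. A listed interval is *spoiled* if it overlaps cake already given out. If at least $K/2$ listed intervals are unspoiled, the agent *draws* one of these uniformly at random. Otherwise the agent receives nothing.

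**4. Trim.** For $0\le y<1$, define
$$\gamma_j(y)=\int_{\{x\text{ feasible}:\ x\le y<T_j(x)\}}x\,g_j(x)\,dx,\qquad H_j(y)=r_{t-1}y-\gamma_j(y).$$
Every knife $j$ now at a position $y<1$, selected or not, moves to $\min(1,H_j(y)/r_t)$. The cake that it passes is discarded. A knife at 1 stays there.

**Example 1.** Suppose that agent $t$ is uniform. Each offered slice covers a fraction $d=M\sigma$ of its block. A knife at $3/4$ is three times as likely to be selected as a knife at $1/4$. Consider the point three quarters of the way along a block. By Lemma 1 below, it is in a selected slice of the right-moving knife with probability $\sigma(3/4-d/2)$. For the left-moving knife, the probability is $\sigma(1/4-d/2)$. The two biases cancel, and the sum $\sigma(1-d)$ is just below $\sigma$. Trimming removes the point with the remaining probability $\sigma d$.

**Proposition 3.** *If $\kappa\le1/4$, the online many knives procedure has room 1 and is $(2\kappa,\delta)$-proportional.*

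We prove this with four lemmas. Throughout, the instance is fixed, so the functions $q_j,T_j,H_j$ used at step $t$ are not random.

### 4.2 The position of one knife

**Lemma 1.** *Trimming never moves a knife backwards. For all $j$, all $0\le t\le n$ and all $0\le y<1$,*
$$\Pr(X_j^t\le y)=r_ty. \tag{2}$$
*Moreover, $1-2M\sigma\le \mathbb E Q_t\le1$ for $1\le t\le n$.*

**Proof:** If $x\le y<T_j(x)$, then $V_j(y)-\sigma<V_j(x)\le V_j(y)$. The set of such $x$ has value at most $\sigma$. Hence
$$\gamma_j(y)\le\sigma y. \tag{3}$$
So $H_j(y)\ge r_ty$, which proves the first claim.

Equation (2) holds for $t=0$ because $1/(1+w)=r_0$. Suppose it holds for $t-1$, and let $X'$ be the position of knife $j$ after step 2. Before that step, the knife has density $r_{t-1}$ on $[0,1)$. Given the past, it is selected with probability $q_j$. It therefore moves from at most $y$ to beyond $y$ with probability exactly $\gamma_j(y)$. So $\Pr(X'\le y)=H_j(y)$ for $y<1$.

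For each $y$, the set of $x$ with $T_j(x)=y$ lies in a level set of $V_j$, and so has value zero. Thus $X'$ has no atom in $[0,1)$. It follows that $H_j$ is continuous and non-decreasing, with $H_j(0)=0$ and $\lim_{y\uparrow1}H_j(y)\ge r_t$. Given $y<1$, let $z<1$ be the largest point with $H_j(z)=r_ty$. Then $X_j^t\le y$ iff $X'\le z$, and this has probability $r_ty$. This proves (2).

Finally, (2) shows that $\mathbb Eq_j$ is the integral of $xg_j(x)$ over the feasible positions. The coordinates of the two knives in a block add up to 1 at every point. Hence $\sum_j\int_0^1xg_j(x)\,dx=v_t([0,1])=1$. The infeasible positions of each knife have value at most $\sigma$, which gives the bounds on $\mathbb EQ_t$. □

Since knives only advance, and only unspoiled intervals are drawn, the allocated intervals are disjoint.

### 4.3 The positions of all the knives

The knives are not independent, because they compete in the same lotteries. The next lemma shows that this costs only a factor of two in exponential moment bounds, however many agents have passed.

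**Lemma 2.** *For every $t$ and all measurable functions $\phi_1,\dots,\phi_{2M}:[0,1]\to[1/3,1]$,*
$$\mathbb E\prod_j\phi_j(X_j^t)\le\prod_j\left(\mathbb E\,\phi_j(X_j^t)^2\right)^{1/2}.$$

**Proof:** We use induction on $t$. For $t=0$, the blocks are independent, and we apply the Cauchy–Schwarz inequality to the two knives in each block.

Let $t\ge1$. Suppose knife $j$ starts step $t$ at $x$. Its final position is determined by $x$ and by whether it is selected. Let $b_j(x)$ be the value of $\phi_j$ at that position if it is selected, and $a_j(x)$ the value if it is not. For infeasible $x$, take $b_j(x)=a_j(x)$. Put
$$z_j=b_j/a_j-1\in[-2/3,2],\qquad \psi_j=\left((1-q_j)a_j^2+q_jb_j^2\right)^{1/2}.$$
As a function of $x$, $\psi_j$ takes values in $[1/3,1]$. It satisfies $\mathbb E\,\psi_j(X_j^{t-1})^2=\mathbb E\,\phi_j(X_j^t)^2$.

Evaluate these functions at $X_j^{t-1}$. Given the past, the expectation of $\prod_j\phi_j(X_j^t)$ is
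$$\Big(\prod_ja_j\Big)\Big(1+\sum_{j\in J}q_jz_j\Big)\prod_{j\notin J}(1+q_jz_j)\le\prod_ja_je^{q_jz_j},$$
where all the factors are non-negative. By (1), $q_j\le1/4$, so $2q_jz_j\le1$. As $e^u\le1+u+u^2$ for $u\le1$,
$$e^{2q_jz_j}\le1+2q_jz_j+4q_j^2z_j^2\le1+2q_jz_j+q_jz_j^2=\psi_j^2/a_j^2 .$$
Hence $\mathbb E\prod_j\phi_j(X_j^t)\le\mathbb E\prod_j\psi_j(X_j^{t-1})$. The induction hypothesis, applied to the $\psi_j$, completes the proof. □

### 4.4 Few agents miss

**Lemma 3.** *With probability at least $1-3e^{-L}$, at most $16M$ agents miss.*

**Proof:** Let $Y_t=\max(0,\mathbb EQ_t-Q_t)$. Given the past, agent $t$ misses with probability at most $1-\sum_{j\in J}q_j$. This equals $1-Q_t$ if $J$ contains every knife, and is less than $\beta_t$ otherwise. By Lemma 1, it is at most
$$\pi_t:=2M\sigma+\beta_t+Y_t.$$

For $0\le\lambda\le1/\beta_t$, apply Lemma 2 at time $t-1$ with $\phi_j(x)=e^{-\lambda q_j(x)}$. We have
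$$\mathbb Ee^{-2\lambda q_j}\le1-2\lambda\mathbb Eq_j+2\lambda^2\beta_t\mathbb Eq_j\le \exp\left(2(\lambda^2\beta_t-\lambda)\mathbb Eq_j\right).$$
Since $\mathbb EQ_t\le1$, we obtain
$$\mathbb Ee^{\lambda(\mathbb EQ_t-Q_t)}\le e^{\lambda^2\beta_t}. \tag{4}$$
This also holds for $\lambda>1/\beta_t$, as the left side is at most $e^\lambda$. So $\mathbb Ee^{\lambda Y_t}\le2e^{\lambda^2\beta_t}$ for all $\lambda\ge0$.

Put $s=\sum_t\sqrt{\beta_t}$. By convexity of the exponential,
$$\mathbb E\exp\Big(\lambda\sum_tY_t\Big)\le\sum_t\frac{\sqrt{\beta_t}}s\,\mathbb E\exp\Big(\frac{\lambda sY_t}{\sqrt{\beta_t}}\Big)\le2e^{\lambda^2s^2}.$$
Taking $\lambda=\sqrt L/s$ shows that $\sum_tY_t\le2s\sqrt L$, except with probability at most $2e^{-L}$.

Since $r_{t-1}\ge(n-t+1)/(2n)$, we have $s\le3n\sqrt{D/M}$. As $M^3\ge n^2DL$, this gives $s\le s\sqrt L\le3M$. Also $\sum_t\beta_t\le s/2$. Hence, except with probability at most $2e^{-L}$,
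$$\sum_t\pi_t\le2M+\tfrac32M+6M\le10M.$$

Let $F$ be the number of agents who miss. Each $\pi_t$ is determined before the selection at step $t$. Conditioning one step at a time and using $1+\pi_t\le e^{\pi_t}$ gives $\mathbb E[2^Fe^{-\sum_t\pi_t}]\le1$. By Markov's inequality,
$$\Pr\Big(F>16M\text{ and }\sum_t\pi_t\le10M\Big)\le2^{-16M}e^{10M}\le e^{-M}\le e^{-L}.$$
Adding the two probabilities proves the lemma. □

### 4.5 The reserve suffices

**Lemma 4.** *With probability at least $1-2e^{-L}$, every agent has a list of $K$ intervals, and the first $16M$ draws spoil at most $K/2$ of them.*

**Proof:** Fix an agent $i$. Every point lies in the reserve with probability $w/(1+w)=\kappa$. Each reserve interval has length at most $w/M\le2000/n$. Thus $v_i(R_0)$ has mean $\kappa$ and is a sum of independent variables in $[0,2000D/n]$. By the Chernoff bound,
$$\Pr(v_i(R_0)<\kappa/2)\le e^{-M/(16D)}\le e^{-L}/n.$$
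Outside this event, marking produces at least $\kappa/(2\sigma)-M\ge499M\ge K$ intervals.

Now condition on the preparation, which fixes all the lists. Two lists have at most $2K$ overlapping pairs of intervals. Indeed, the intersections of these pairs have distinct right endpoints, and each is the right endpoint of a listed interval. A draw is uniform over at least $K/2$ intervals of one list. So, whatever happened earlier, it spoils at most 4 of agent $i$'s intervals in expectation.

A draw lies within one reserve interval. It therefore spoils at most $2000D/(n\sigma)\le\Gamma:=4000D$ of agent $i$'s intervals.

Let $Z$ be the number spoiled by the first $16M$ draws, where draws that never occur contribute zero. We use $e^u\le1+(e-1)u$ on $[0,1]$ and condition one draw at a time. This gives
$$\mathbb Ee^{Z/\Gamma}\le e^{64(e-1)M/\Gamma}\le e^{110M/\Gamma}.$$
Hence $\Pr(Z>200M)\le e^{-90M/\Gamma}\le e^{-M/(45D)}\le e^{-L}/n$. A union bound over the agents completes the proof. □

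**Proof of Proposition 3:** The conclusions of Lemmas 3 and 4 both hold with probability at least $1-5e^{-L}=1-\delta$. In that event, every agent who misses is able to draw. So every agent receives one interval worth $\sigma=(1-2\kappa)/n$. □

## 5 Envy, truthfulness and collusion

Proposition 3 applies to any fixed sequence of $D$-bounded reports. A sincere agent therefore keeps the guarantee even if the others lie. There is also a nearly matching limit on what anyone can expect.

**Proposition 4.** *Suppose $\kappa\le1/4$, and fix any $D$-bounded reports. Let $S_t$ be the interval that the online many knives procedure gives to agent $t$. For every $D$-bounded valuation $u$, we have $\mathbb E\,u(S_t)\le(1+\sqrt\kappa)/n$.*

**Proof:** By (3), a point with block coordinate $y$ lies in a slice selected at step $t$ with probability at most $\sigma y+\sigma(1-y)=\sigma$. Slices cut by the knives thus contribute at most $\sigma$ to $\mathbb E\,u(S_t)$.

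A draw is uniform over at least $K/2$ disjoint parts of $R_0$. Draws therefore contribute at most
$$\frac2K\,\mathbb E[\pi_tu(R_0)]\le\frac2K\,\|\pi_t\|_2\,\|u(R_0)\|_2 .$$
By independence of the blocks, $\mathbb E\,u(R_0)^2\le\kappa^2+2000D\kappa/n\le2\kappa^2$. By (4), $\Pr(Y_t>y)\le e^{-y^2/(4\beta_t)}$, so $\mathbb EY_t^2\le4\beta_t$. Then (1) gives
$$\|\pi_t\|_2\le2M\sigma+\beta_t+2\sqrt{\beta_t}\le\sqrt\kappa/100.$$
Since $2\sqrt2\,\kappa/K\le8/n$, draws contribute at most $\sqrt\kappa/n$. □

A sincere agent expects at least $(1-\delta)(1-2\kappa)/n$. For $\delta\le1/2$, the procedure is thus envy free, truthful and order monotonic in expectation, each up to a factor $1+O(\sqrt\kappa+\delta)$. The same factor bounds each member's expected gain when a coalition misreports. These statements assume that reports are fixed without seeing the procedure's random choices, and that agents do not exchange cake afterwards.

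## 6 Competitive analysis

We now show that no procedure improves on the cube root. The valuations we use are piecewise constant, and each instance contains at most two different ones.

**Proposition 5.** *There are absolute constants $\rho_0\in(0,1]$ and $n_0$ with the following property. Let $n\ge n_0$, $D\ge2$, $0<\delta\le1/10$ and $1\le k\le10^{-6}n^{2/3}$. Then no procedure with room $k$ is $(\varepsilon,\delta)$-proportional for $\varepsilon=10^{-6}\min(\rho,\rho_0)$.*

**Proof:** Lowering $D$ or raising $\delta$ only makes the task easier. If $\rho>\rho_0$ and $n$ is large, we can move $D$ towards 2 and $\delta$ towards $1/10$ until $\rho=\rho_0$. So we may assume that $\rho\le\rho_0$ and $\varepsilon=10^{-6}\rho$. Then $1\le k\le\varepsilon n$. In this proof, put $\sigma=(1-\varepsilon)/n$.

The first $\lfloor n/2\rfloor$ agents are uniform. All the later agents share a valuation $v$, which we choose at random in advance. At least $a=\lfloor n/2\rfloor-k+1$ agents depart before $v$ is revealed. Condition on the history up to this moment, which is independent of $v$.

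If one of the first $a$ agents to depart received length less than $\sigma$, the procedure has failed. Otherwise, choose a subinterval of length $\sigma$ from each of their intervals, and let $R$ be the rest of the cake. As $n/2-\varepsilon n\le a\le n/2$,
$$\tfrac12\le|R|\le\tfrac12+\tfrac32\varepsilon .$$
The later agents must be served from $R$, and $\lceil n/2\rceil\sigma\ge(1-\varepsilon)/2\ge|R|-2\varepsilon$. So the procedure fails if
$$\sum_{I}\sigma\left\lfloor v(I)/\sigma\right\rfloor<|R|-2\varepsilon, \tag{5}$$
where $I$ ranges over the connected components of $R$.

Divide the cake into $m=\lceil400\varepsilon n\rceil\le401\varepsilon n$ equal cells. We toss a fair coin to choose between two ways of generating $v$.

- **(A)** Draw $\tau$ uniformly from $[-1,1]$. The density is $1+\tau$ on $[0,\frac12]$ and $1-\tau$ on $[\frac12,1]$.
- **(B)** Keep each cell independently with probability $p=3/(2D)$. If at least $m/D$ cells are kept, $v$ is uniform on them. Otherwise $v$ is uniform on the cake.

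Both give $D$-bounded valuations. Call a cell *mixed* iff the fraction of it lying in $R$ is in $[\frac14,\frac34]$. We show that, for every $R$, one of (A) and (B) gives (5) with probability at least $\delta^{1/20}/4$.

*Case 1: at least half of the cells are mixed.* Here $R$ has many components, and (A) leaves too many scraps.

Give each component $I$ the weight $\omega_I=\min(|I|,\sigma)$. A mixed cell contains length at least $1/(4m)\ge\sigma$ of $R$. So the components overlapping it have total weight at least $\sigma$. Each of them has an endpoint in the interior of the cell, so no component overlaps more than two mixed cells. Ignore the component, if any, that has $\frac12$ in its interior. The other components have total weight
$$W\ge\sigma(m/4-1)\ge\sigma m/5.$$

The difference $v(R)-|R|$ is a multiple of $\tau$. Condition on a sign of $\tau$ for which $v(R)\le|R|$, an event of probability $\frac12$. Each remaining component now has $v(I)$ uniform on a range of length $|I|$. Call $I$ *lucky* iff the remainder of $v(I)$ modulo $\sigma$ is less than $\omega_I/8$. This has probability at most
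$$\frac{\lceil|I|/\sigma\rceil\,\omega_I}{8|I|}\le\frac14 .$$
By Markov's inequality, with probability at least $\frac12$ the lucky components have total weight at most $W/2$. The remainders then add up to at least $W/16\ge\sigma m/80>2\varepsilon$. Hence (A) gives (5) with probability at least $\frac14$.

*Case 2: more than half of the cells are not mixed.* Here $R$ is a poor sample of the cake, and (B) may give it too little value.

Let $y_j$ be the fraction of cell $j$ lying in $R$, minus $|R|$. Then $\sum_jy_j=0$, and $|y_j|\ge\frac15$ for cells that are not mixed. The quantity $\nu=\frac1m\sum_jy_j^2$ is the variance of a variable with values in $[0,1]$. Thus $\frac1{50}\le\nu\le\frac14$.

Let $N$ be the number of kept cells and $\mu=pm$ its mean. Let $Z$ be the sum of $y_j$ over the kept cells. Since $\mu\ge600\varepsilon n/D\ge6\cdot10^{-4}/\rho_0^2$, we can make $\mu$ as large as we like by the choice of $\rho_0$. Consider the event
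$$G=\{|N-\mu|\le\mu/3\ \text{ and }\ Z\le-3\varepsilon\mu\}.$$
On $G$ we have $N\ge m/D$ and $v(R)-|R|=Z/N\le-\frac94\varepsilon$, so (5) holds. We claim that
$$\Pr(G)\ge\tfrac14\exp(-10^{10}\varepsilon^2\mu). \tag{6}$$

First suppose that $\varepsilon^2\mu\le10^{-5}$. The variable $Z$ has mean zero and variance $p(1-p)m\nu\ge\mu/200$. So $3\varepsilon\mu$ is less than $0.14$ standard deviations. The summands are independent and bounded, so the Berry–Esseen theorem gives $\Pr(Z\le-3\varepsilon\mu)\ge0.44-O(\mu^{-1/2})$. Chebyshev's inequality gives $\Pr(|N-\mu|>\mu/3)\le9/\mu$. Thus $\Pr(G)\ge\frac14$ for large $\mu$.

Otherwise, put $\theta=10^5\varepsilon\le\frac1{10}$, so that $\theta^2\mu>10^5$. Consider the tilted distribution that keeps cell $j$ independently with probability $p(1-\theta y_j)$. Under it, $N$ has mean $\mu$, $Z$ has mean $-\theta\nu\mu$, and both have variance at most $\mu$. Since $\theta\nu/2\ge3\varepsilon$, Chebyshev's inequality shows that $G$ has tilted probability at least
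$$1-\frac9\mu-\frac4{\theta^2\nu^2\mu}\ge\frac12 .$$
Under the original distribution, the likelihood ratio has second moment
$$\prod_j\left(1+\frac{p\,\theta^2y_j^2}{1-p}\right)\le e^{4\theta^2\nu\mu}\le e^{\theta^2\mu}.$$
The Cauchy–Schwarz inequality now gives $\Pr(G)\ge\frac14e^{-\theta^2\mu}$, which is (6).

Since $\varepsilon^2\mu\le602\,\varepsilon^3n/D=602\cdot10^{-18}\ln(1/\delta)$, (6) implies $\Pr(G)\ge\delta^{1/20}/4$. This completes Case 2.

Whatever the history, the procedure therefore fails with probability at least $\delta^{1/20}/8$. This exceeds $\delta$ when $\delta\le1/10$. By averaging, some fixed $v$ causes failure with probability greater than $\delta$. □

**Proof of Theorem 1:** The lower bound is Proposition 5. For the upper bound, we may assume $\rho\le1$, since $\varepsilon^*\le1$. Proposition 3 gives $\varepsilon^*\le2\kappa$ when $\kappa\le\frac14$, and otherwise $\varepsilon^*\le1<4\kappa$. By the definition of $M$,
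$$\kappa=O\left(\rho+\rho^3+\frac{D\ln n}n\right)=O\left(\rho+\frac{D\ln n}n\right).$$
If $\delta\le1/n$, then $D\ln n/n\le\rho^3\le\rho$. If $D\le n/(\ln n)^{3/2}$, then $D\ln n/n\le(D/n)^{1/3}\le\rho$. □

Walsh's egalitarian competitive ratio compares the worst-off agent under an online procedure with the worst-off agent under its offline counterpart. The worst-off agent under the Dubins–Spanier procedure receives exactly $1/n$. Against this benchmark, for $2\le D=o(n/\ln n)$ and room as in Theorem 1, the best ratio achievable with probability $1-1/n$ is therefore
$$1+\Theta\big((D\ln n/n)^{1/3}\big).$$

## 7 Related work

The online model, the fairness properties considered in Section 5 and the argument behind Proposition 1 are due to Walsh [2011]. Aleksandrov and Walsh [2020] survey the area. Kash, Procaccia and Shah [2014] divide several homogeneous resources among arriving agents. Friedman, Psomas and Vardi [2015] and Li, Li and Li [2018] obtain fairness by taking resources back from earlier agents, which our model forbids.

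The closest recent work concerns indivisible items, with no connectivity constraint. Kulkarni, Mehta and Shahkar [2025] approximate maximin shares for arriving agents of known types. Chawla et al. [2026] use randomization against valuations that are unknown but fixed in advance. They give all agents a constant fraction of their maximin shares with constant probability, or with high probability when no item is large. Li, Wang and Wu [2026] improve the constants in the constant-probability guarantee for additive valuations, and also treat chores.

The last two papers control the probability with which each item is taken, and prove moment inequalities for the resulting dependent process. We share this strategy. Their sampling schemes spread a bundle over many items, whereas we must choose a single interval and still use almost all of the cake. Both papers also have hard instances in which uniform agents precede agents who care about a hidden random set, as in our distribution (B). The cube root arises from playing this against the fragmentation test (A).

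Our use of the reserve borrows from Edmonds and Pruhs [2006]. Their offline procedure samples from each agent's equally valued intervals and bounds the expected overlaps, obtaining a constant fraction of a proportional share. We can afford a constant factor there because few agents need the reserve. We know of no earlier online procedure that is asymptotically proportional with connected pieces for arbitrary bounded densities.

## 8 Conclusions

For valuations that are fixed in advance and have bounded density, almost all of the Dubins–Spanier guarantee survives online arrival, provided we may randomize and discard cake. For fixed $D\ge2$ and $\delta\le1/10$, the optimal loss is of order $n^{-1/3}$, and a small waiting room does not improve this order.

Our constants are large and have not been optimized, so the results are asymptotic. Finding a version that works well for moderate $n$ is a natural next step. The bounds in Theorem 1 may also differ by more than a constant factor when both $D>n/(\ln n)^{3/2}$ and $\delta>1/n$. Finally, we do not know whether a random arrival order improves the exponent, or whether the same law holds for chores, where nothing can be discarded.
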